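# Limits of False Discovery Rate Control via Autologistic Decision Maps Under Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spatial context can be brought into false discovery rate (FDR) control by fitting an autologistic Markov random field to the map of voxelwise test decisions. We determine how much context is available when this model holds exactly and the test statistics are independent given the true hypotheses, whose joint law is arbitrary. With $N\ge2$ neighbors, the rest of the decision map can shift the posterior log-odds of a hypothesis over a range no wider than that of $3-2/N$ repetitions of the voxel's own decision. This constant is optimal for every $N$. We also find the limiting region of realizable parameters for large neighborhoods, which gives the limiting critical distortion of the Curie–Weiss model. We then consider all procedures based on the unthresholded statistics. For unit-variance normal scores and equally likely hypotheses, there is a critical effect size of about $2.43$. Below it, the gain per voxel over noncontextual testing is $O(N^{-1/2})$ in every model with $N$ equally weighted neighbors. Above it, the gain need not vanish. The bounds hold on all graphs, and the extremal examples are on complete graphs.

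**Index Terms**—False discovery rate, Markov random field, Autologistic model, Critical distortion, Neuroimaging

## I. INTRODUCTION

Imaging studies test a hypothesis at every voxel, and true effects tend to occupy contiguous regions. Procedures that control the false discovery rate (FDR) therefore often borrow evidence from nearby voxels. One approach puts a Markov model on the unobserved states of the hypotheses (e.g. [1]–[3]). Another uses neighboring observations as an auxiliary statistic (e.g. [4]).

Nguyen, McLachlan, Cherbuin, and Janke [5] instead put the Markov model on the *observed* map of marginal decisions. They use an autologistic Markov random field (MRF) (cf. [6]) whose neighborhood size is selected from the data. Their consistency result [5, Proposition 8] assumes that the map follows this model. They suggest region-specific and voxel-specific parameters as extensions.

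In this article, we ask how much larger neighborhoods, richer parameters, or better rejection rules can achieve within that model. We take the noise to be independent across voxels, as in the simulations of [5]. The decision map must then be both an Ising model and the output of a memoryless channel. These requirements conflict when the spatial context is strong.

The second requirement has been studied in information theory. The largest symmetric noise level that can be removed from a binary field is called its critical distortion. Gray [7] computed it for symmetric Markov chains; see [8] for finite blocks. Hajek and Berger [9] proved that it is positive for bounded-degree MRFs under a mild condition. Newman [10] improved their estimates by relating the problem to zeros of partition functions, and further bounds appear in [11]. Our use of signed generating polynomials follows Newman's viewpoint.

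We prove a necessary condition for removing noise that holds on every graph and is asymptotically attained at large degree. From it we obtain three limits on testing:

1. The rest of the decision map is worth fewer than three repetitions of a voxel's own decision.
2. Below a critical signal strength, many weak interactions give asymptotically no gain to any procedure, even one that sees the unthresholded scores.
3. At any fixed signal strength and signal proportion, no procedure can drive both error rates to zero.

The last two results require a moment condition that normal location scores satisfy. We know of no earlier sharp limits of this kind. They concern data for which the model is true, and do not restrict its use as a misspecified working model.

## II. DECISION MAPS

Let $H_i=1$ if the null hypothesis at voxel $i=1,\dots,n$ is false, and $H_i=0$ otherwise. The law of $H$ is arbitrary, except that $\pi_i=\mathbb P(H_i=1)\in(0,1)$. We assume the following throughout.

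**(A1)** Given $H$, the scores $Z_i$ are independent with densities $f_{H_i}$. The decisions are $T_i=I\{Z_i\in\mathcal A\}$ for a fixed set $\mathcal A$, and $p_h=\int_{\mathcal A}f_h$ satisfies $0<p_0<p_1<1$.

In [5], $\mathcal A$ is the set on which the marginal local FDR is below $1/2$. Write
$$\lambda_h=\frac{p_h}{1-p_h},\quad \ell_h=\log\lambda_h,\quad \Lambda=\ell_1-\ell_0,\quad \Theta=e^\Lambda,\quad \rho=p_1-p_0 .$$
Thus $\Lambda$ is the log odds ratio of a single decision.

The *balanced normal case* has $f_0=N(0,1)$, $f_1=N(\Delta,1)$, $\pi_i=1/2$, and $\mathcal A=(\Delta/2,\infty)$. In this case $p_0=1-p_1$ and $\Lambda=2\operatorname{logit}\Phi(\Delta/2)$.

### A. Spatial Model

Let $T_{-i}$ denote all decisions except $T_i$. The model of [5, eq. (7)] is
$$\operatorname{logit}\mathbb P(T_i=1\mid T_{-i}=t)=a+b\,\eta_i(t),\tag{1}$$
where $\eta_i(t)$ is the mean of $t$ over the $N$ neighbors of $i$. We allow voxel-specific parameters of either sign.

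**(A2)** At voxel $i$,
$$\operatorname{logit}\mathbb P(T_i=1\mid T_{-i}=t)=L_i(t)=a_i+\sum_{j\ne i}b_{ij}t_j .\tag{2}$$

The neighbors of $i$ are the voxels $j$ with $b_{ij}\neq0$. Put $B_i=\sum_j|b_{ij}|$ and $\beta_i=\max_j|b_{ij}|$. Under (1), $B_i=|b|$ and $\beta_i=|b|/N$. We drop the index $i$ when one voxel is under discussion.

### B. Worth of the Context

Let $m(t)=\mathbb P(H_i=1\mid T_{-i}=t)$, which lies in $(0,1)$. By (A1),
$$\mathbb P(T_i=1\mid T_{-i}=t)=p_0+\rho\,m(t).$$
This is the channel inversion used in discrete denoising [12]. Under (A2), it gives
$$\frac{m(t)}{1-m(t)}=\frac{1+\lambda_1}{1+\lambda_0}\cdot\frac{e^{L(t)}-\lambda_0}{\lambda_1-e^{L(t)}} .\tag{3}$$

We define the *worth* of the context as
$$W=\frac{\max_t\operatorname{logit}m(t)-\min_t\operatorname{logit}m(t)}{\Lambda}.\tag{4}$$
A context of $k$ conditionally independent repetitions of $T_i$ has worth exactly $k$. For example, if $H$ is constant on independent blocks of $N+1$ voxels, then $T$ is an MRF with $N$ neighbors and $W=N$. The Markov property alone therefore imposes no uniform bound.

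Define the gaps $g_0=\min_tL(t)-\ell_0$ and $g_1=\ell_1-\max_tL(t)$. They are positive and satisfy $g_0+B+g_1=\Lambda$, so $B<\Lambda$. By (3),
$$e^{\Lambda W}=\prod_{s=0}^1\frac{e^{g_s+B}-1}{e^{B/2}(e^{g_s}-1)}=\prod_{s=0}^1\frac{\sinh((g_s+B)/2)}{\sinh(g_s/2)} .\tag{5}$$
Each factor is nonincreasing in $g_s$ and, for fixed $B>0$, diverges as $g_s\to0$. To bound $W$, we must bound the gaps from below.

## III. LIMITS FOR THE THRESHOLDED MAP

### A. Constraint on the Interactions

**Theorem 1.** *Assume (A1), and (A2) at voxel $i$. For every neighbor $k$ of $i$, and for $s=0,1$,*
$$e^{g_s}\ge\frac{\Theta-1}{\Theta-e^{|b_k|}}\prod_{j\ne i,k}\frac{\Theta-e^{-|b_j|}}{\Theta-1}.\tag{6}$$
*Consequently,*
$$g_s\ge\frac{B}{\Theta e^{\beta}-1}\qquad\text{and}\qquad B\le\Lambda\tanh\frac{\Lambda+\beta}{2}.\tag{7}$$

The autologistic form is needed only at voxel $i$. For weak signals, (7) improves the elementary bound $B<\Lambda$ to $B\le(1+o(1))\Lambda^2/2$. All proofs are given in Appendix A.

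### B. Fewer Than Three Repetitions

**Theorem 2.** *Assume (A1), and (A2) at a voxel with at most $N$ neighbors, where $N\ge2$. Then*
$$W\le2+\frac{B-2\beta}{\Lambda}\le2+\Big(1-\frac2N\Big)\tanh\Lambda\le3-\frac2N.\tag{8}$$

The prior $\pi_i$ is an average of the values $m(t)$. Hence the odds of the local FDR given $(Z_i,T_{-i})$ are always within a factor $\Theta^W<\Theta^3$ of the odds given $Z_i$ alone. The next result shows that the middle bound in (8) is sharp both as $\Lambda\to0$ and as $\Lambda\to\infty$.

**Theorem 3.** *Let $p_0=1-p_1$ and $N\ge2$.*

*(i) For every $\Lambda$, there is a model on three mutually neighboring voxels that satisfies (A1) and (1) and has $W=2$.*

*(ii) For all large $\Lambda$, there is a model on $N+1$ mutually neighboring voxels that satisfies (A1) and (1), with $\pi_i=1/2$, such that $W\to3-2/N$ as $\Lambda\to\infty$. With probability tending to one, $T_{-i}$ attains the maximum or the minimum in (4).*

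Independent copies of these models give arbitrarily large images, which also satisfy the bounded dependence assumption of [5].

### C. Large Neighborhoods

The first inequality in (7) becomes exact as the neighborhood grows.

**Theorem 4.** *Fix $p_0$, $p_1$, $a$, and $b>0$. If*
$$\min\{a-\ell_0,\ \ell_1-a-b\}>\frac{b}{\Theta-1},\tag{9}$$
*then, for all large $N$, there is a model on $N+1$ mutually neighboring voxels that satisfies (A1) and (1). If the reverse strict inequality holds, then, for all large $N$, no model satisfying (A1) obeys (1) at any voxel with $N$ neighbors.*

When $p_0=1-p_1=\varepsilon$ and $a=-b/2$, condition (9) reads $b<\Lambda\tanh(\Lambda/2)$. The map $T$ is then the zero-field Curie–Weiss model at inverse temperature $b/4$. Removable noise levels form an interval, because symmetric channels compose. The critical distortion of this model therefore converges to the root $\varepsilon\in(0,1/2)$ of
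$$\frac{2(1-2\varepsilon)}{\varepsilon^2+(1-\varepsilon)^2}\log\frac{1-\varepsilon}{\varepsilon}=b .$$

We also obtain the largest limiting worth at every signal strength.

**Corollary 5.** *Fix $p_0$ and $p_1$. Let $W_N^*$ be the supremum of $W$ over models satisfying (A1) in which (1) holds at a voxel with $N$ neighbors. Then*
$$\lim_{N\to\infty}W_N^*=\frac2\Lambda\log\frac{\sinh(\Theta g/2)}{\sinh(g/2)},\qquad g=\frac{\Lambda}{\Theta+1}.$$

In the balanced normal case, the effect sizes $\Delta=1,2,3$ used in [5] give limits of about $2.09$, $2.24$, and $2.36$.

## IV. LIMITS FOR ALL PROCEDURES

Thresholding discards information, so a rule that uses the neighboring scores might do better. To treat such rules, we add the following assumption, which holds for normal location scores.

**(A3)** The densities $f_0$ and $f_1$ are positive on the same set, and $\int f_1^2/f_0$ and $\int f_0^2/f_1$ are finite.

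In this section and its proofs, $c$ and $C$ denote positive constants that depend only on $f_0$, $f_1$, and $\mathcal A$. Put $M_i=\mathbb P(H_i=1\mid Z_{-i})$.

### A. From Decisions to Scores

Although (A2) concerns only the decisions, it also constrains the scores.

**Lemma 6.** *Assume (A1), (A3), and (A2) at voxel $i$. There is a function $\Gamma$ of $(H,Z_{-i})$ such that*
$$\mathbb E[T_i-(1-T_i)\Gamma\mid Z_{-i}]=0,$$
$$\mathbb E[\Gamma\mid H]=\mathbb E[e^{L(T_{-i})}\mid H],\qquad\operatorname{var}(\Gamma\mid H)\le C\sum_jb_j^2 .$$

### B. Critical Signal Strength

Call a procedure *noncontextual* if its decision at each voxel $i$ uses only $Z_i$ and independent randomization. Procedures may depend on the model. Let $\Lambda_c\approx4.13$ solve $\Lambda\tanh(\Lambda/2)=4$. In the balanced normal case, this corresponds to $\Delta\approx2.43$.

**Theorem 7.** *(i) Assume (A1), (A3), and (A2) at every voxel, and let $\bar\beta=\max_i\beta_i$. If $\Lambda<\Lambda_c$, then $\operatorname{var}M_i\le C\bar\beta$ for all $i$. For every procedure, there is then a noncontextual procedure whose expected numbers of true and false positives each differ from those of the original by at most $Cn\sqrt{\bar\beta}$.*

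*(ii) Consider the balanced normal case with $\Lambda>\Lambda_c$. For all large $N$, there is a model satisfying (A1) and (1) on $N+1$ mutually neighboring voxels with $\operatorname{var}M_i\ge c$. In this model, a rule based on $Z_i$ and $\eta_i(T)$ has error probability at least $c$ below that of every noncontextual rule, at every voxel.*

If (1) holds with at least $N$ neighbors at each voxel, then $\bar\beta<\Lambda/N$. The gain per voxel in (i) is thus $O(N^{-1/2})$. When the $\pi_i$ are equal, the best noncontextual rules threshold the marginal local FDR, by the Neyman–Pearson lemma. Part (i) then compares every procedure with the marginal rule of [5].

The elementary bound $B<\Lambda$, together with Lemma 6, would cover $\Lambda<4$. Locating the threshold requires Theorems 1 and 4.

### C. Error Floor

**Theorem 8.** *Assume (A1), (A3), and (A2) at voxel $i$. For any $\Lambda$, every decision $\hat H_i$ based on all the scores satisfies*
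$$\mathbb P(\hat H_i\ne H_i)\ge c\,\pi_i^2(1-\pi_i)^2 .$$

Suppose that (A2) holds everywhere and $\pi_i=\pi$ for all $i$. Let the true positive rate (TPR) be the expected number of true positives divided by $n\pi$. The expected number of false positives is at most $n\cdot\mathrm{FDR}$, so
$$\mathrm{FDR}+\pi(1-\mathrm{TPR})\ge c\,\pi^2(1-\pi)^2 .$$
This bound is uniform over image sizes, graphs, parameters, and procedures.

## V. HIGHER-ORDER INTERACTIONS

Theorem 2 fails once three-voxel interactions are allowed.

**Proposition 9.** *Fix $p_0=1-p_1$ and $0<\kappa<\rho^2(1-1/\Theta)$. For all large $N$, there is a model satisfying (A1) on $N+1$ voxels in which $\log\mathbb P(T=t)$ is a cubic polynomial. At one voxel, the conditional logit varies by at most $\kappa$, and $W\ge\Lambda^{-1}\log N-O(1)$.*

Since $\kappa$ may be arbitrarily small, (A2) cannot be replaced in Theorem 2 by a uniform approximation of fixed accuracy.

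## VI. CONCLUSION

Under independent noise, an autologistic model for the decision map limits what the map can reveal about the hypotheses. The context is worth fewer than three repetitions, even with voxel-specific parameters. Below the critical signal strength, large equally weighted neighborhoods yield a vanishing gain for every procedure. Gains beyond these limits require dependent noise or a departure from the model. The simulations of [5] are an example of the latter, since their fixed signal regions do not produce maps with law (1).

Our bounds apply to the overlapping lattice neighborhoods of [5], but our examples use complete graphs. We have not determined the best constants for a fixed lattice, which may be smaller. Spatially correlated noise also remains to be treated.

## APPENDIX A
## PROOF OF THEOREMS

### Proof of Theorem 1

We allow $(p_0,p_1)$ to vary between voxels, with $\Theta$ fixed. Replacing $(T_j,H_j)$ by $(1-T_j,1-H_j)$ preserves $\Theta$. At a neighbor, this relabeling changes the sign of $b_j$ and leaves the gaps unchanged. At $i$, it exchanges the gaps and changes all signs. It therefore suffices to bound $g_1$ when $r_j=e^{b_j}>1$ for every neighbor $j$. Note that $r_j<\Theta$, since $B<\Lambda$.

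Products below run over the neighbors. Let $p_{hj}$ and $\lambda_{hj}$ be the channel parameters at $j$, and put
$$y_j(t;x)=t-x\lambda_{0j}(1-t),\qquad P_s(x)=\mathbb E\Big[I\{T_i=s\}\prod_jy_j(T_j;x_j)\Big].$$
We have $\mathbb E[y_j(T_j;x)\mid H_j=h]=(1-p_{hj})\lambda_{0j}(\Theta^h-x)$. By (A1), there are thus weights $w(h)\ge0$, not all zero and independent of $s$, such that
$$P_s(x)=\sum_hw(h)\,\mathbb P(T_i=s\mid H_i=h_i)\prod_j(\Theta^{h_j}-x_j).\tag{10}$$
In particular, $P_1(\mathbf 1)\le\lambda_1P_0(\mathbf 1)$, where $\lambda_1$ refers to voxel $i$.

Let $L^+=\max L$. Then $e^{L(t)}=e^{L^+}\prod_jr_j^{-(1-t_j)}$, and $r_j^{-(1-t)}y_j(t;x)=y_j(t;x/r_j)$ for $t\in\{0,1\}$. Hence (A2) gives
$$P_1(x)=e^{L^+}P_0(x/r)\quad\text{for all real vectors }x,\tag{11}$$
with coordinatewise division. By (10), $P_0(\mathbf 1/r)>0$. It follows that $P_1(\mathbf 1)>0$, and so $P_0(\mathbf 1)>0$.

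Now take $x_k=r_k$ and $x_j=1$ for $j\ne k$. For $h\in\{0,1\}$,
$$\Theta^h-r_k\le\frac{\Theta-r_k}{\Theta-1}(\Theta^h-1),\qquad\Theta^h-\frac1{r_j}\ge\frac{\Theta-1/r_j}{\Theta-1}(\Theta^h-1).$$
Apply these inequalities termwise in (10), where the remaining factors are nonnegative. With (11), this gives
$$e^{L^+}P_0(\mathbf 1)\prod_{j\ne k}\frac{\Theta-1/r_j}{\Theta-1}\le e^{L^+}P_0(x/r)=P_1(x)\le\frac{\Theta-r_k}{\Theta-1}\lambda_1P_0(\mathbf 1).$$
Since $e^{g_1}=\lambda_1e^{-L^+}$, this proves (6).

Because $(\Theta-1)^2\ge(\Theta-r_k)(\Theta-1/r_k)$, inequality (6) implies
$$g_s\ge\sum_j\log\frac{\Theta-e^{-|b_j|}}{\Theta-1}=\sum_j\int_0^{|b_j|}\frac{du}{\Theta e^u-1}\ge\frac{B}{\Theta e^\beta-1}.$$
Finally, $\Lambda=B+g_0+g_1\ge B\coth((\Lambda+\beta)/2)$. If there are no neighbors, (7) is trivial. ∎

### Proof of Theorem 2

If $B=0$, then $W=0$. Otherwise, put $R=e^B$, $r=e^\beta$, and $r'=R/r$. For $x,y\in(0,1]$,
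$$(\Theta-x)(\Theta-y)-(\Theta-1)(\Theta-xy)=\Theta(1-x)(1-y)\ge0 .$$
Choose $k$ with $|b_k|=\beta$, and use this inequality to merge the factors with $j\neq k$ in (6). We obtain
$$e^{g_s}\ge v:=\frac{\Theta-1/r'}{\Theta-r}>1 .$$
Direct calculation gives
$$vR-1=\frac{\Theta(R-1)}{\Theta-r},\qquad v-1=\frac{R-1}{r'(\Theta-r)} .$$
Each factor in (5) is therefore at most $\Theta r'/\sqrt R$. Hence $e^{\Lambda W}\le\Theta^2e^{B-2\beta}$. The other inequalities follow from $\beta\ge B/N$ and $B\le\Lambda\tanh\Lambda$, where the latter holds by (7) and $\beta<\Lambda$. ∎

### Proof of Theorem 3

On $n=N+1$ voxels, let $\mu(t)\propto q^{|t|(n-|t|)}$, where $0<q<1$ and $|t|=\sum_jt_j$. This law satisfies (1) with $b=2N\log(1/q)$ and $a=-b/2$.

For (i), let $H_1=H_2=H_3$ be a fair bit, so that $W=2$. The law of $T$ is exchangeable and invariant under complementation, and it favors constant configurations. It therefore has the form $\mu$ with $n=3$.

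For (ii), put $z=e^{-\Lambda/2}$. The inverse of the channel matrix is a positive multiple of the matrix with diagonal entries $1$ and off-diagonal entries $-z$. Channel inversion preserves total mass. Thus $\mu$ arises from a law of $H$ provided that
$$D(h)=\sum_t(-z)^{d(t,h)}\frac{\mu(t)}{\mu(h)}\ge0\quad\text{for all }h,$$
where $d$ is Hamming distance.

Set $\delta=2^nq^{2N-2}$ and $z=q^N(1-\delta)$. As $q\to0$, this covers all large $\Lambda$. Follow a shortest path from $h$ to $t$. From a configuration with $k$ ones, changing a zero to one multiplies the absolute value of the summand by $(1-\delta)q^{2(N-k)}$. Changing a one to zero multiplies it by $(1-\delta)q^{2(k-1)}$. All these factors are at most one.

If $|h|\notin\{1,N\}$, the first step contributes at most $q^2$. Hence $D(h)\ge1-2^nq^2>0$ for small $q$.

If $|h|=1$, the terms $t=h$ and $t=\mathbf 0$ sum to $\delta$. Every other $t$ can be reached by first changing a zero to one, so its term has absolute value at most $q^{2N-2}$. There are fewer than $2^n$ such terms, so $D(h)>0$. The case $|h|=N$ is symmetric.

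Symmetry also gives $\pi_i=1/2$. Both gaps equal $-\log(1-\delta)$, so (5) yields
$$e^{\Lambda W}\sim e^b/\delta^2=4^{-n}q^{-(6N-4)},\qquad e^\Lambda\sim q^{-2N}.$$
Thus $W\to3-2/N$. Finally, $\mu$ concentrates on the two constant configurations, at which $L$ is extreme. ∎

### Proof of Theorem 4

The negative statement follows from (7), since $\beta=b/N\to0$.

Assume (9), and let $n=N+1$. The law with conditionals (1) is proportional to $\exp\{a|t|+b|t|(|t|-1)/(2N)\}$. By the classical Gaussian linearization, it is proportional to
$$\int e^{x|t|}e^{-n(x-a)^2/(2b)}\,\omega(x)\,dx,\qquad\omega(x)=e^{(x-a)^2/(2b)-(x-a)/2}.$$
At each voxel,
$$(\lambda_1-\lambda_0)(1,e^x)=(\lambda_1-e^x)(1,\lambda_0)+(e^x-\lambda_0)(1,\lambda_1),$$
and $(1,\lambda_h)$ is a positive multiple of the law of $T_j$ given $H_j=h$. Channel inversion therefore assigns to a hidden configuration with $n\theta$ ones a positive multiple of
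$$D_n(\theta)=\int(e^x-\lambda_0)^{n\theta}(\lambda_1-e^x)^{n(1-\theta)}e^{-n(x-a)^2/(2b)}\,\omega(x)\,dx .$$
We must show that all these integrals are positive. The integrand is positive on $J=(\ell_0,\ell_1)$, and its absolute value is $F_\theta^n\omega$, where
$$F_\theta(x)=|e^x-\lambda_0|^\theta|\lambda_1-e^x|^{1-\theta}e^{-(x-a)^2/(2b)},\qquad0^0=1 .$$

*Step 1: for each $\theta\in[0,1]$, some value of $F_\theta$ on $J$ exceeds its maximum off $J$.*

Put $A=\Lambda/2$ and $x=\ell_1+2s$, so that $J$ corresponds to $-A<s<0$. Up to an additive constant, $\log F_\theta$ equals
$$G(s)=\theta\log|\sinh(A+s)|+(1-\theta)\log|\sinh s|-Ks-2s^2/b,$$
where $K=2(\ell_1-a-b/2)/b$. Condition (9) gives $K>\coth A$.

If $\theta=1$, then $G'<0$ on $[0,\infty)$ and slightly to the left of zero. This handles $s\geq0$.

If $\theta<1$, the maximum over $s\ge0$ occurs at a stationary point $s>0$. There,
$$\theta\coth(A+s)+(1-\theta)\coth s>\coth A .$$
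This forces $s<A$. Subtract $\coth(A+s)$ from both sides and use $\coth u-\coth v=\sinh(v-u)/(\sinh u\sinh v)$. The result is
$$\theta<1-\frac{\sinh^2s}{\sinh^2A}.$$
By the convexity of $\coth$ on $(0,\infty)$,
$$\begin{aligned}G(s)-G(-s)&=\theta\int_{A-s}^{A+s}\coth u\,du-2Ks\\&\le\theta s\{\coth(A-s)+\coth(A+s)\}-2Ks\\&=\frac{2\theta s\coth A}{1-\sinh^2s/\sinh^2A}-2Ks<0 .\end{aligned}$$
This handles $x\ge\ell_1$. For $x\le\ell_0$, put $x=\ell_0-2s$. The same argument applies with $1-\theta$ in place of $\theta$ and $K=2(a+b/2-\ell_0)/b>\coth A$.

*Step 2: uniformity in $\theta$.*

The function $F_\theta(x)$ is jointly upper semicontinuous, is continuous on $[0,1]\times J$, and tends to zero uniformly in $\theta$ as $|x|\to\infty$. By Step 1, each $\theta_0$ has a neighborhood on which $F_\theta\le u$ off $J$ and $F_\theta\ge u'$ on a fixed subinterval of $J$, for some $0<u<u'$.

Also, $\sup_\theta\int F_\theta^2\omega<\infty$. On this neighborhood, therefore,
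$$D_n(\theta)\ge c_1(u')^n-c_2u^{n-2},$$
with $c_1,c_2>0$ independent of $n$. The right side is positive for large $n$. Finitely many such neighborhoods cover $[0,1]$. ∎

### Proof of Corollary 5

We may assume $B>0$. Put $\Theta'=\Theta^{1+1/N}$ and $x=B/(\Theta'-1)$. Since $\beta<\Lambda/N$, inequality (7) gives $g_s\ge x$. Hence $B+2x\le\Lambda$, which means $x\le\Lambda/(\Theta'+1)$. By (5),
$$e^{\Lambda W}\le\Big(\frac{\sinh(\Theta'x/2)}{\sinh(x/2)}\Big)^2 .$$
The right side increases with $x$, because $u\coth u$ is increasing. Letting $N\to\infty$ gives the upper bound.

For the lower bound, take $b<\Lambda\tanh(\Lambda/2)$ and choose $a$ so that both gaps equal $(\Lambda-b)/2$. Then (9) holds, so Theorem 4 applies. As $b\uparrow\Lambda\tanh(\Lambda/2)$, the gaps tend to $g$ and $b\to(\Theta-1)g$. Equation (5) gives the stated limit. ∎

### Proof of Lemma 6

The linear map $f\mapsto(\int_{\mathcal A^c}f,\int_{\mathcal A}f)$ is a bijection from the span of $f_0,f_1$ to $\mathbb R^2$, since $p_0\ne p_1$. Its tensor powers are also bijections. It sends
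$$\psi=\{(1-p_0)f_1-(1-p_1)f_0\}/\rho$$
to $(0,1)$. It therefore sends $\tilde f_{jh}=f_h+(e^{b_j}-1)p_h\psi$ to $(1-p_h,e^{b_j}p_h)$.

Consider the two functions
$$\sum_h\mathbb P(H=h,T_i=1)\prod_{j\ne i}f_{h_j}(z_j),\qquad e^{a_i}\sum_h\mathbb P(H=h,T_i=0)\prod_{j\ne i}\tilde f_{jh_j}(z_j).$$
Their images are $\mathbb P(T_i=1,T_{-i}=t)$ and $e^{L(t)}\mathbb P(T_i=0,T_{-i}=t)$. These agree by (A2), so the two functions agree. This is the first assertion, with
$$\Gamma=e^{a_i}\prod_{j\ne i}U_j,\qquad U_j=\frac{\tilde f_{jH_j}(Z_j)}{f_{H_j}(Z_j)} .$$

Given $H$, the $U_j$ are independent, with means $\mathbb E[e^{b_jT_j}\mid H]\ge e^{-\Lambda}$. This proves the second assertion.

By (A3) and $|b_j|<\Lambda$, their conditional variances are at most $Cb_j^2$. Since $\mathbb E[\Gamma\mid H]\le\lambda_1$,
$$\operatorname{var}(\Gamma\mid H)\le\lambda_1^2\Big\{\prod_j(1+Cb_j^2)-1\Big\}.$$
The last assertion follows because $\sum_jb_j^2<\Lambda^2$. ∎

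### Proof of Theorem 7

(i) Let $Q=\mathbb E[T_i\mid Z_{-i}]=p_0+\rho M_i$ and $\gamma=\mathbb E\Gamma>0$. Lemma 6 gives
$$(1+\gamma)Q-\gamma=\mathbb E[(1-T_i)(\Gamma-\gamma)\mid Z_{-i}].$$
Write $L=L_i(T_{-i})$, and note that $\sum_jb_{ij}^2\le\Lambda\bar\beta$. Then
$$\rho^2\operatorname{var}M_i\le\operatorname{var}\Gamma\le C\bar\beta+\operatorname{var}e^{L}\le C\bar\beta+\lambda_1^2\operatorname{var}L.\tag{12}$$

Choose $\beta_0>0$ such that $B^*=\Lambda\tanh((\Lambda+\beta_0)/2)<4$. If $\bar\beta>\beta_0$, the variance bound holds after enlarging $C$. Otherwise, (7) gives $B_j\le B^*$ at every voxel.

We use Föllmer's covariance estimate [13] (see also [14, Proposition 8.34]) in the following form. Consider a positive law on $\{0,1\}^n$, and suppose that changing $T_k$ alters $\mathbb P(T_j=1\mid T_{-j})$ by at most $S_{jk}$. If $S$ is symmetric with row sums below one, then
$$|\operatorname{cov}(T_j,T_k)|\le\tfrac14\sum_{l\ge0}(S^l)_{jk}.$$
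We may take $S_{jk}=|b_{jk}|/4$, with zero diagonal. This matrix is symmetric because $b_{jk}$ and $b_{kj}$ are the same conditional log odds ratio. Thus $\sum_k|\operatorname{cov}(T_j,T_k)|\le1/(4-B^*)$, and
$$\operatorname{var}L\le\frac{\bar\beta B^*}{4-B^*}.$$
With (12), this proves the variance bound.

Let $\varphi_i(Z_i,Z_{-i})\in[0,1]$ be the rejection probability of a procedure at $i$. Define a noncontextual rule by $\bar\varphi_i(z)=\mathbb E\varphi_i(z,Z_{-i})$. By (A1), the true positive probabilities of the two rules differ by
$$\Big|\int f_1(z)\operatorname{cov}\{M_i,\varphi_i(z,Z_{-i})\}\,dz\Big|\le\tfrac12\sqrt{\operatorname{var}M_i}.$$
The same bound holds for false positives, with $f_0$ and $1-M_i$. Summing over $i$ proves (i).

(ii) Fix $4<b<\Lambda\tanh(\Lambda/2)$ and $a=-b/2$. Theorem 4 supplies a model for all large $N$, and symmetry gives $\pi_i=1/2$.

In the Curie–Weiss model at inverse temperature $b/4>1$, the mean spin converges in law to $\pm m_*$ with equal probabilities. Here $m_*>0$ solves $m_*=\tanh(bm_*/4)$ [15, Section IV.4]. Applying this to $2\eta_i(T)-1$ shows that $m(T_{-i})$ converges in law to $(1\pm m_*/\rho)/2$. Hence
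$$\operatorname{var}M_i\ge\operatorname{var}m(T_{-i})\to\frac{m_*^2}{4\rho^2}.$$

Let $\mathcal E(x)=\int\min\{xf_1,(1-x)f_0\}$ be the Bayes error at prior $x$. Every noncontextual rule has error at least $\mathcal E(1/2)$. The cutoff $\Delta/2$ has error $\mathcal E(1/2)$ under every prior, and is Bayes only at $x=1/2$. Thus $\mathcal E(x)<\mathcal E(1/2)$ for $x\ne1/2$. The Bayes rule based on $(Z_i,\eta_i(T))$ has error $\mathbb E\,\mathcal E(m(T_{-i}))$. By continuity, its limit is strictly below $\mathcal E(1/2)$. ∎

### Proof of Theorem 8

Put $Y=T_i-(1-T_i)\Gamma$, $L=L(T_{-i})$, and $m=m(T_{-i})$. By Lemma 6, $\mathbb E[Y\mid Z_{-i}]=0$ and $\mathbb EY^2\le C$. Conditioning first on $H$, and then on $T_{-i}$, gives
$$\mathbb E[YH_i]=\mathbb E[\{T_i-(1-T_i)e^L\}H_i]=\rho\,\mathbb E[(1+e^L)m(1-m)].$$
By Theorem 2, $|\operatorname{logit}m-\operatorname{logit}\pi_i|\le3\Lambda$. Hence $m(1-m)\ge\Theta^{-3}\pi_i(1-\pi_i)$. The Cauchy–Schwarz inequality now gives
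$$\rho\,\Theta^{-3}\pi_i(1-\pi_i)\le\mathbb E[Y(H_i-M_i)]\le\sqrt{C\,\mathbb E[M_i(1-M_i)]}.$$
Finally, the Bayes error based on all the scores is
$$\mathbb E\int\min\{M_if_1,(1-M_i)f_0\}\ge\mathbb E[M_i(1-M_i)]\int\min\{f_0,f_1\},$$
and the last integral is positive. ∎

### Proof of Proposition 9

Label the distinguished voxel $0$. Let $\sigma_j=2t_j-1$ for $j=1,\dots,N$, and let $\bar\sigma$ be their mean. Define
$$e^\delta=\Big(1-\frac{2\kappa}{\rho^2N}\Big)^{-1/2},\qquad L(t)=\ell_1-\delta-\kappa\bar\sigma^2 .$$
Take $\mathbb P(T_0=s,T_{-0}=t)\propto e^{sL(t)}$, and put $F(\sigma)=e^{-\kappa\bar\sigma^2}$. Inverting the channel at voxel $0$ gives masses for $H_0=0$ and $H_0=1$ that are positive multiples of $1-e^{-\delta}F$ and $e^{-\delta}F-1/\Theta$, respectively.

Inverting the other channels fixes constants and replaces each $\sigma_j$ by $\sigma_j/\rho$ in a multilinear expansion. Let $X\sim N(0,2\kappa/N^2)$. Then
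$$F(\sigma)=\mathbb E\prod_j(\cos X+\mathrm i\sigma_j\sin X).$$
Write $\cos X+\mathrm i\rho^{-1}\sin X=Ve^{\mathrm i\vartheta}$, where $\vartheta$ is continuous in $X$ and vanishes at zero. We have
$$1\le V\le e^{X^2/(2\rho^2)},\qquad|\vartheta|\le|X|/\rho,$$
the latter because $d\vartheta/dX=1/(\rho V^2)$. In particular, $\mathbb EV^N\le e^\delta$.

The inverted function is $\tilde F(\sigma)=\mathbb E[V^N\cos(\vartheta\sum_j\sigma_j)]$. Since $V^N\cos u\ge1-u^2/2-(V^N-1)$,
$$2-e^\delta-\kappa/\rho^2\le\tilde F\le e^\delta .$$
For large $N$, it follows that $1/\Theta\le e^{-\delta}\tilde F\le1$. The inverted law is therefore a probability law, and both values of $H_0$ have positive probability.

The minimum of $\ell_1-L$ is $O(1/N)$, while its maximum exceeds $\kappa$. Identity (3) holds for any conditional logit $L$, so $\Lambda W\ge\log N-O(1)$. ∎
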